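\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathbf{Rev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Optimal Revenue Guarantees for Robust Clearing Price Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who fits an anonymous reserve price to past bids gives bidders a reason to shade. Feng and Lahaie (2021) proposed using the clearing price of bids smoothed with noise of scale $1/\eps$, and bounded the revenue loss by $O(1/\sqrt\eps)$ relative to the clearing price of the \emph{reported} bids. We show that the worst-case loss of their mechanism is $\Theta(\ln\eps/\eps)$, and give a deterministic mechanism that loses $O(1/\eps)$ under the same assumptions. Our main result is that this mechanism also competes with the clearing price of the \emph{true values}, without any Lipschitz assumption. If no bidder holds more than a share $\sigma$ of the demand, it loses $O(\sqrt\sigma)$ whenever nobody overbids and nobody would rather be truthful. This covers all Nash and coarse correlated equilibria without overbidding. No reserve policy attains a better rate over the same class of outcomes, and both mechanisms of Feng and Lahaie can lose a constant at every noise level.
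\end{abstract}

\section{Introduction}

Reserve prices in online advertising are learned from the bids of the same buyers who will later face them. A convenient choice is the \emph{clearing price} of \citet{Shen19}: the price that, on average, $\lambda$ bids per auction exceed. It is common to all bidders and minimizes a convex loss. It can also be lowered by shading bids.

\citet{FL21} proposed two robust clearing price (RCP) mechanisms. DP-RCP adds Laplace noise of scale $1/\eps$ to the price in every auction, and loses $O(\ln(1/\delta)/\eps)$ with probability $1-\delta$. The smoothing mechanism, sRCP, adds the noise to the training bids and outputs a deterministic reserve $r^s_\lambda(\beta)$, where $\beta$ is the profile of bidding strategies of the $n$ bidders. Their main revenue guarantee (Theorem~4.2 there) reads
\begin{equation}\label{eq:FL}
\rev(r^s_\lambda(\beta))\ \ge\ \rev(p^c_\lambda(\beta))-(6L+8)\sqrt{\mu\max(\lambda,n-\lambda)/\eps}.
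\end{equation}
Here $p^c_\lambda(\beta)$ is the clearing price of the bids, $L$ is a Lipschitz constant for the distributions of the top two values, and $\mu$ is one for the quantiles of the bids.

This leaves three things open. The rate is not known to be tight. The constant $\mu$ is under the control of the bidders, who can make it infinite by leaving a gap in their bids. Most importantly, the benchmark is itself manipulated: if shading drives $p^c_\lambda(\beta)$ to zero, then \eqref{eq:FL} only promises roughly the revenue of having no reserve. This paper addresses all three.

\textbf{Our Contributions.}
We first find the true rate of sRCP. Theorem~\ref{thm:srcp} replaces the loss in \eqref{eq:FL} by $\max(1,L)\ln(1+\mu\eps\max(\lambda,n-\lambda))/\eps$. Proposition~\ref{prop:tight} shows that neither the rate nor the leading constant can be improved.

We then introduce the \emph{averaging} RCP mechanism (aRCP), which smooths the supply parameter $\lambda$ and leaves the bids alone. Our main result, Theorem~\ref{thm:main}, has two parts. Under the assumptions of \eqref{eq:FL}, aRCP loses at most $5L\mu/(3\eps)$. With no dependence on $L$ or $\mu$, it loses at most $4/\eps$ against the \emph{truthful} clearing price in every \emph{stable} outcome, meaning one in which nobody overbids and nobody would gain by returning to truthful bidding. The second part allows $\eps$ up to order $1/\sqrt\sigma$, where $\sigma$ is the largest market share. For $n$ i.i.d.\ bidders the loss is thus $O(1/\sqrt n)$, uniformly over value distributions.

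Finally we prove two lower bounds for i.i.d.\ bidders. Every reserve policy, even a randomized one that uses bidder identities, loses $\Omega(1/\sqrt n)$ in some stable outcome (Theorem~\ref{thm:lb}), so aRCP has the optimal rate. DP-RCP and sRCP lose $\Omega(1)$ however $\eps$ is tuned, either under truthful bidding or in an exact coarse correlated equilibrium (Theorem~\ref{thm:sep}). Throughout, $\lambda$ is treated as a constant.

\textbf{Related Work.}
Earlier work on manipulable reserves either bounds the incentive to deviate from truthful bidding, or bounds revenue when bidders do deviate. \citet{FL21}, whose model we use, belong to the first group. So do \citet{DLMZ20}, who define a metric for the incentive to shade uniformly, and \citet{DLMZ21}, who trade this metric against revenue. \citet{KN14} design approximately incentive compatible dynamic reserves. \citet{DLL20} show that truthful bidding is an approximate equilibrium of empirical revenue maximization in a two-phase model, and evaluate revenue at truthful bids.

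In the second group, \citet{TZ16} study the game in which bidders report fake distributions. Closest in spirit to our main theorem are \citet{EMMZ18} and \citet{LHW18}, who learn reserves in large markets. We take from this line the principle that a small bidder's influence can be outweighed by the cost of lying. Those papers compete with the optimal reserve, a more demanding benchmark, but they assume a cost of manipulation or design the auctions that generate the data. Here the data come from a plain second price auction, and shading is costly only because of rival bids, which may be shaded too. The results are therefore incomparable.

Several of our tools have a history. Low-price equilibria of uniform-price auctions go back to \citet{Wilson79}. Uncertain demand or supply is used to discipline equilibria by \citet{KM89} and \citet{Swinkels01}, and to bound the loss of welfare in large markets by \citet{FILRS16} and \citet{CT16}. Averages of nearby quantiles are known in statistics as kernel quantile estimators \citep{SM90}. Proving one inequality for all profiles and then averaging it is the smoothness method of \citet{Roughgarden15}, and Theorem~\ref{thm:lb} uses a potential in the manner of \citet{MS96}.

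\section{Preliminaries}\label{sec:prelim}

There are $n$ bidders with independent values $v_i\in[0,1]$. The distribution function $D_i$ of $v_i$ is continuous on $[0,1]$; an atom at $0$ is allowed and models absence from an auction. Let $v^{(1)},v^{(2)}$ be the two highest values and $D^{(1)},D^{(2)}$ their distribution functions. We write
\[
q_i=1-D_i,\qquad S=\sum_i q_i,\qquad G_i=\prod_{j\ne i}D_j,\qquad \pi_i=q_iG_i,\qquad \pi=\sum_i\pi_i\le 1 .
\]
Thus $S(x)$ is the true demand at price $x$, and $\pi_i(x)$ is the probability that bidder $i$ alone has value above $x$. Items are sold by second price auctions with an anonymous reserve, and ties may be broken in any way.

\subsection{Two-stage Model for Reserve Pricing}

In stage~1 there is no reserve, and bidder $i$ bids $\beta_i(v_i)$ for a weakly increasing $\beta_i:[0,1]\to[0,1]$. The truthful strategy is $\I_i$. As in \citet{FL21}, the stage is long enough for the seller to learn the bid distributions. Let
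\[
y_i(x)=\PP(\beta_i(v_i)>x),\qquad Y(x)=\sum_i y_i(x).
\]
A \emph{policy} maps $(y_1,\dots,y_n)$ to a possibly random reserve $r(\beta)$. Reserves above $1$ are identified with $1$. In stage~2 this reserve is fixed and bidding is truthful. Performance is measured by the stage-2 revenue $\rev(r)=\E[\max(v^{(2)},r)\,\1\{v^{(1)}\ge r\}]$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:rev}
Under reserve $r$, bidder $i$'s expected utility in stage~2 is $\int_r^1\pi_i$. For $p,r\in[0,1]$,
\[
\rev(p)-\rev(r)\le
\begin{cases}
\int_r^p\pi\ \le\ p-r & \text{if } r\le p,\\[2pt]
D^{(1)}(r)-D^{(1)}(p)-\int_p^r\pi & \text{if } r\ge p.
\end{cases}
\]
For i.i.d.\ bidders with Lipschitz $D_i$, we have $\rev'(x)=G_i(x)\,(xS(x))'$ almost everywhere.
\end{lemma}

\subsection{Stable Outcomes}

Let $u_i(\beta)$ be bidder $i$'s expected utility from one stage-1 auction, played against the others' actual bids, plus one stage-2 auction with reserve $r(\beta)$. Her gain from returning to truthful bidding is
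\[
R_i(\beta)=u_i(\I_i,\beta_{-i})-u_i(\beta),
\]
which may be negative.

\begin{definition}[Stable Outcome]
A possibly random profile $\beta$ is \emph{stable} if it has no overbidding ($\beta_i(v)\le v$ for all $i,v$) and $\E[R_i(\beta)]\le0$ for every $i$.
\end{definition}

A random profile is drawn once, before stage~1. It is a \emph{coarse correlated equilibrium} if no bidder gains in expectation by switching to any fixed strategy. Every such equilibrium without overbidding is stable, and hence so is every pure or mixed Nash equilibrium without overbidding. Stability also allows some or all bidders to be truthful whatever their incentives.

For a policy that is monotone in the bids, as DP-RCP, sRCP and aRCP are, overbidding never helps. Replacing $\beta_i$ by $\min(\beta_i,\I_i)$ weakly raises bidder $i$'s utility in both stages.

\subsection{Clearing Prices}

Fix $0<\lambda<n$. The expectation of the clearing loss $\sum_i(b_i-p)_++\lambda p$ has right derivative $\lambda-Y(p)$. Its least nonnegative minimizer is therefore
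\[
p^c_\lambda(\beta)=\min\{x\ge0:\ Y(x)\le\lambda\}.
\]
We write $p^*=p^c_\lambda(\I)$ for the truthful clearing price. The map $\gamma(u)=p^c_{n-u}(\beta)$, for $0<u\le n$, is the quantile function of the pooled bids. The Lipschitz assumptions behind \eqref{eq:FL} are the following.

\begin{definition}[Regularity]
The values and bids are \emph{$(L,\mu)$-regular} if $D^{(1)}$ and $D^{(2)}$ are $L$-Lipschitz on $[0,1]$ and $\gamma$ is $\mu$-Lipschitz.
\end{definition}

Our guarantee against $p^*$ uses a different parameter, which depends only on the values.

\begin{definition}[Market Share]
Market shares are at most $\sigma$ if $q_i(x)\le\sigma\max(S(x),\lambda)$ for all $i$ and all $x\in[0,1]$.
\end{definition}

Any $n$ i.i.d.\ bidders satisfy this with $\sigma=1/n$.

\section{The Smoothing Approach Revisited}\label{sec:smooth}

Let $z\sim\mathtt{Lap}(0,1/\eps)$, so that $\PP(z>t)=e^{-\eps t}/2$ for $t\ge0$. The smoothed demand
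\[
\Psi(x)=\E[Y(x-z)]=\int_0^n\PP(\gamma(u)+z>x)\,du
\]
is continuous and strictly decreasing on $\mathbb R$. The sRCP reserve $r^s_\lambda(\beta)$ minimizes the expected clearing loss of the noisy bids. It is thus the root of $\Psi=\lambda$, projected onto $[0,1]$.

\begin{theorem}[Revenue Guarantee]\label{thm:srcp}
Assume $(L,\mu)$-regularity. Suppose that either $\mu\eps\min(\lambda,n-\lambda)\ge1$, or the bids span $[0,1]$, that is, $\gamma(0^+)=0$ and $\gamma(n)=1$. Then
\[
\rev(r^s_\lambda(\beta))\ \ge\ \rev(p^c_\lambda(\beta))-\max(1,L)\,\frac{\ln\big(1+\mu\eps\max(\lambda,n-\lambda)\big)}{\eps}.
\]
\end{theorem}

\begin{proof}
Let $p=\gamma(n-\lambda)$, $r=r^s_\lambda(\beta)$ and $t=|r-p|$. If $r>p$, then $\Psi(r)\ge\lambda$. The integrand of $\Psi(r)$ is at most $e^{-\eps t}/2$ for $u\le n-\lambda$, at most $1/2$ on the next interval of length $\min(\lambda,t/\mu)$, and at most $1$ elsewhere. Hence
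\[
\min(\lambda,t/\mu)\,e^{\eps t}\le n-\lambda .
\]
If $r<p$, then $\Psi(r)\le\lambda$. The integrand is at least $1-e^{-\eps t}/2$ for $u\ge n-\lambda$, and at least $1/2$ on the preceding interval of length $\min(n-\lambda,t/\mu)$. Hence
\[
\min(n-\lambda,t/\mu)\,e^{\eps t}\le\lambda .
\]
If the bids span $[0,1]$, then $1-p\le\mu\lambda$ and $p\le\mu(n-\lambda)$, so the relevant minimum equals $t/\mu$. Under either assumption, multiplying by $\mu\eps$ gives
\[
e^{\eps t}-1\le\min(1,\eps t)\,e^{\eps t}\le\mu\eps\max(\lambda,n-\lambda).
\]
By Lemma~\ref{lem:rev}, the revenue loss is at most $\max(1,L)\,t$.
\end{proof}

Since $\ln(1+x)\le\sqrt x$, this loss is never more than a sixth of the loss in \eqref{eq:FL}. The order $\ln\eps/\eps$ could also be reached by retuning the truncation level in the proof of \citet{FL21}. The next result, proved in Appendix~\ref{app:smooth}, shows that no analysis can go further.

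\begin{proposition}\label{prop:tight}
Fix $n,\lambda,\mu$ with $\mu\min(\lambda,n-\lambda)\ge1$, and let $L=n$. As $\eps\to\infty$, the supremum of $\rev(p^c_\lambda(\beta))-\rev(r^s_\lambda(\beta))$ over $(L,\mu)$-regular instances with strictly increasing strategies is $(1+o(1))\,L\ln\eps/\eps$.
\end{proposition}

A better guarantee therefore requires a different mechanism.

\section{An Averaging Approach}\label{sec:avg}

Let $\eps\ge3/\lambda$, and let $z$ now have the triangular density $\eps(3-\eps z)/2$ on $[1/\eps,3/\eps]$. The \emph{Averaging Robust Clearing Price (aRCP) Mechanism} sets the deterministic reserve
\[
r^a_\lambda(\beta)=\E_z\big[p^c_{\lambda-z}(\beta)\big].
\]
Define
\[
\phi(y)=\PP(\lambda-z<y)=\min\Big\{1,\ \frac\eps2\Big(y-\lambda+\frac3\eps\Big)_+\Big\}^2 .
\]
The function $\phi$ is $\eps$-Lipschitz and $\sqrt\phi$ is $(\eps/2)$-Lipschitz. On sampled bids the reserve takes a single sort to compute (Algorithm~\ref{alg}).

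\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$K$ bid profiles from stage 1, and parameters $\lambda,\eps$.}
\Output{One reserve $r$ for all of stage 2.}
Pool the $nK$ bids and sort them as $b_{(1)}\ge\dots\ge b_{(nK)}$.

$r\leftarrow\sum_{j=1}^{nK}\big[\phi(j/K)-\phi((j-1)/K)\big]\,b_{(j)}$.
\caption{Averaging Robust Clearing Price Mechanism\label{alg}}
\end{algorithm}

\begin{proposition}\label{prop:char}
We have $r^a_\lambda(\beta)=\int_0^1\phi(Y(x))\,dx$. In particular, the reserve is monotone in the bids.
\end{proposition}

\begin{proof}
For $x\ge0$, we have $p^c_{\lambda-z}(\beta)>x$ exactly when $Y(x)>\lambda-z$. This event has probability $\phi(Y(x))$. Integrate over $x$.
\end{proof}

We can now state the main theorem. Let $c_\lambda=4^{-\lambda}\sqrt{\min(1,\lambda)/32}$.

\begin{theorem}[Revenue Guarantee]\label{thm:main}
\emph{(a)} Under $(L,\mu)$-regularity, for every $\eps\ge3/\lambda$,
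\[
\rev(r^a_\lambda(\beta))\ \ge\ \rev(p^c_\lambda(\beta))-\frac{5L\mu}{3\eps}.
\]
\emph{(b)} Suppose only that market shares are at most $\sigma$, and let $12/\min(1,\lambda)\le\eps\le c_\lambda/\sqrt\sigma$. Then every profile $\beta$ without overbidding satisfies
\[
\rev(r^a_\lambda(\beta))\ \ge\ \rev(p^*)-\frac4\eps-4^{\lambda+2}\eps^2\sum_{i=1}^nR_i(\beta).
\]
\end{theorem}

The proof of (b) compares costs and benefits one price level at a time. Hiding a small amount $\Delta$ of demand at a level costs the bidders about $\Delta^2$ in stage~1, because two hidden bidders may meet and one of them must lose. It earns them at most about $\sigma\eps\Delta$ in stage~2. A level below $p^*$ affects the reserve only once $\Delta\ge1/\eps$, and by then the cost is the larger term.

\begin{proof}
For (a), note that $0\le r^a_\lambda(\beta)-p^c_\lambda(\beta)\le\mu\,\E[z]=5\mu/(3\eps)$, and apply Lemma~\ref{lem:rev}.

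For (b), write $p=p^*$, $r=r^a_\lambda(\beta)$, $r_i=r^a_\lambda(\I_i,\beta_{-i})$ and $R=\sum_iR_i(\beta)$. Set
\[
h=1/\eps,\qquad a=4^{-\lambda},\qquad m=a\lambda/2\le1/4,\qquad \kappa=ah^2/16,\qquad \tau=\sigma\max(1,\lambda).
\]
The assumptions on $\eps$ give
\begin{equation}\label{eq:params}
h\le\min(1,\lambda)/12,\qquad \sigma\le\tau\le m\kappa\le\kappa/4\le h^2/64 .
\end{equation}
We must show that $\rev(p)-\rev(r)\le4h+R/\kappa$.

The bound on market shares has two consequences:
\begin{equation}\label{eq:small}
q_i(x)\le\tau\ \text{ for } x\ge p,\qquad\qquad \pi_i(x)\le\tau\ \text{ for all } x.
\end{equation}
Indeed, if $x\ge p$ then $S\le\lambda$, and $\pi_i\le q_i\le\sigma\lambda$. If $x<p$ then $S>\lambda$, and $\pi_i\le q_ie^{1-S}\le\sigma Se^{1-S}\le\sigma$.

As nobody overbids, $\Delta_i(x):=q_i(x)-y_i(x)=\PP(\beta_i(v_i)\le x<v_i)$. Let $\Delta=\sum_i\Delta_i=S-Y$. By Proposition~\ref{prop:char},
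\begin{equation}\label{eq:ri}
r=\int_0^1\phi(Y)\ \le\ \int_0^1\phi(Y+\Delta_i)=r_i .
\end{equation}

\medskip\noindent\emph{The cost of shading.}
Let $b^{(1)}$ be the highest stage-1 bid, and let $N(x)$ be the number of values above $x$. In any realization, a unilateral switch to truthful bidding does not hurt the winner, and it earns a losing bidder $(v_i-b^{(1)})_+$. At each level $x$, at least $N(x)-1$ bidders with value above $x$ lose. The sum of these gains is therefore at least $\int_{b^{(1)}}^1(N(x)-1)_+\,dx$. Together with Lemma~\ref{lem:rev}, this gives
\begin{equation}\label{eq:R}
R\ \ge\ \int_0^1C(x)\,dx-\sum_i\int_r^{r_i}\pi_i,\qquad C(x):=\E\big[(N(x)-1)_+\,\1\{b^{(1)}\le x\}\big].
\end{equation}

Call a level $x$ \emph{open} if $Y(x)\le\lambda$ and $y_i(x)\le1/2$ for all $i$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, at an open level the event $b^{(1)}\le x$ has probability at least $a$. Conditional on it, the events $v_i>x$ are independent, with probabilities $\Delta_i/(1-y_i)\ge\Delta_i$. Now use $(N-1)_+\ge\frac12N\,\1\{N\ge2\}$ and $1-e^{-u}\ge\frac12\min(1,u)$. At every open level,
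\begin{equation}\label{eq:C}
C\ \ge\ \frac a2\sum_i\Delta_i\big(1-e^{-(\Delta-\Delta_i)}\big)\ \ge\ \frac a4\sum_i\Delta_i\min(1,\Delta-\Delta_i).
\end{equation}

Suppose that $x<p$ is open and $Y(x)<\lambda-h$. Then $p>0$, so $S(p)=\lambda$ by continuity. Hence $\Delta(x)\ge h$. By \eqref{eq:small}, for every $i$,
\[
\Delta(x)-\Delta_i(x)\ge\sum_{j\ne i}q_j(p)-Y(x)\ge h-\tau\ge h/2 .
\]
At such a level, \eqref{eq:C} yields
\begin{equation}\label{eq:Clow}
C\ \ge\ ah\Delta/8\ =\ 2\kappa\Delta/h\ \ge\ 2\kappa .
\end{equation}

\medskip\noindent\emph{Case 1: every level with $Y(x)\le\lambda$ is open.}
By \eqref{eq:small}, \eqref{eq:ri} and \eqref{eq:R}, we have $R\ge\int_0^1\rho$, where
\[
\rho=C-\tau\sum_i\big[\phi(Y+\Delta_i)-\phi(Y)\big]\ \ge\ C-\kappa\Delta/h .
\]
We claim that
\begin{equation}\label{eq:rho}
\rho\ge\kappa\,(1-\phi(Y))\ \text{ on } [0,p),\qquad\qquad \rho\ge-m\kappa\,\phi(Y)-\kappa h\ \text{ on } [p,1].
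\end{equation}

Let $x<p$. If $Y\ge\lambda-h$, then $\phi(Y)=\phi(Y+\Delta_i)=1$ and $\rho=C\ge0$. Otherwise \eqref{eq:Clow} gives $\rho\ge\kappa\Delta/h\ge\kappa$.

Let $x\ge p$. This level is open, and $\Delta_i\le\tau$ for all $i$. If $\Delta>1$, then \eqref{eq:C} gives $C\ge a\Delta/8\ge\kappa\Delta/h$, so $\rho\ge0$. If $\Delta\le1$, it gives $C\ge\frac a4\Delta(\Delta-\tau)$. Since $\sqrt\phi$ is $\frac1{2h}$-Lipschitz,
\[
\phi(Y+\Delta_i)-\phi(Y)\le\Delta_i\Big(\frac{\sqrt{\phi(Y)}}h+\frac\tau{4h^2}\Big).
\]
Using $\tau\le ah^2$ and then minimizing over $\Delta$, we obtain
\[
\rho\ \ge\ \frac a4\Delta^2-\Delta\Big(\frac\tau h\sqrt{\phi(Y)}+\frac{a\tau}2\Big)
\ \ge\ -\frac1a\Big(\frac\tau h\sqrt{\phi(Y)}+\frac{a\tau}2\Big)^2
\ \ge\ -\frac{\tau^2}{8\kappa}\phi(Y)-\frac{a\tau^2}2 .
\]
By \eqref{eq:params}, $\tau^2/(8\kappa)\le m\kappa$ and $a\tau^2/2\le\kappa h$. This proves \eqref{eq:rho}.

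Put $A=\int_0^p(1-\phi(Y))$ and $B=\int_p^1\phi(Y)$, so that $p-r=A-B$. Integrating \eqref{eq:rho} gives $A-mB\le h+R/\kappa$. It remains to show that
\[
\rev(p)-\rev(r)\le3h+A-mB .
\]
If $r\le p$, Lemma~\ref{lem:rev} bounds the left side by $A-B$, which suffices. Let $r>p$. Every $x<r$ lies below $p^c_{\lambda-3h}(\beta)$, so $S(x)\ge Y(x)>\lambda-3h$. By continuity, $\lambda-3h\le S\le\lambda$ on $[p,r]$. A union bound gives $D^{(1)}(r)-D^{(1)}(p)\le S(p)-S(r)\le3h$. On $[p,r]$ we also have $G_i\ge4^{-S}\ge a$, so $\pi\ge a(\lambda-3h)\ge m$. Lemma~\ref{lem:rev} now bounds the left side by $3h-m(B-A)\le3h+A-mB$.

\medskip\noindent\emph{Case 2: some level $x_0$ has $Y(x_0)\le\lambda$ and $y_k(x_0)>1/2$ for some $k$.}
Let $x_1=\min\{x:\max_iq_i(x)\le1/8\}$. Then $x_0<x_1\le p$, by \eqref{eq:small}. For $x\ge x_1$ and every $i$,
\[
Y(x)+\Delta_i(x)\le\sum_{j\ne k}y_j(x_0)+\frac18+\frac18\le\lambda-\frac14\le\lambda-3h .
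\]
Therefore $r\le r_i\le x_1$ by \eqref{eq:ri}, and \eqref{eq:Clow} applies to every level in $[x_1,p)$.

For $x<x_1$, some $q_i(x)$ exceeds $1/8$ and $S(x)>\lambda$, so $S(x)>1/(8\sigma)$. By \eqref{eq:params},
\[
\pi(x)\le Se^{1-S}\le4/S^2\le256\sigma^2\le\kappa h .
\]
Thus \eqref{eq:R} gives $R\ge\kappa(p-x_1)-\kappa h$. By Lemma~\ref{lem:rev},
\[
\rev(p)-\rev(r)\le\int_r^p\pi\le\kappa h+(p-x_1)\le2h+R/\kappa.\qedhere
\]
\end{proof}

Part (b) is linear in the signed gains $R_i$, so it can be averaged over a random profile.

\begin{corollary}\label{cor}
Suppose that market shares are at most $\sigma$, and run aRCP with $\eps=\max\{c_\lambda/\sqrt\sigma,\ 12/\min(1,\lambda)\}$. Then every stable outcome satisfies
\[
\E\big[\rev(r^a_\lambda(\beta))\big]\ \ge\ \rev(p^*)-O(\sqrt\sigma),
\]
with a constant that depends only on $\lambda$.
\end{corollary}

\begin{proof}
If the first term attains the maximum, Theorem~\ref{thm:main}(b) bounds the expected loss by $4\sqrt\sigma/c_\lambda$. Otherwise $\sigma$ exceeds a constant that depends only on $\lambda$, and the loss is at most $1$.
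\end{proof}

The same rate holds for approximately stable outcomes with $\sum_i\E[R_i]=O(\sigma^{3/2})$.

We also compute the IC-metric of \citet{DLMZ20}, in the form used by \citet{FL21}. Let $U_i(\alpha)$ be bidder $i$'s stage-2 utility when she bids $\alpha v_i$ in stage~1 and the others are truthful. Then $\mathtt{DIC}_i=1+U_i'(1)/\E[v_iG_i(v_i)]$, where the denominator is assumed positive. The proof of the next theorem is in Appendix~\ref{app:avg}.

\begin{theorem}[IC-metric]\label{thm:dic}
Suppose that each $D_i$ is Lipschitz on $[0,1]$ and that $r=r^a_\lambda(\I)>0$. Then aRCP satisfies
\[
\mathtt{DIC}_i=1-\frac{\zeta_i\,\pi_i(r)}{\E[v_iG_i(v_i)]},\qquad \zeta_i=\int_0^1x\,\phi'(S(x))\,D_i'(x)\,dx,
\]
and $\sum_i(1-\mathtt{DIC}_i)\le1$.
\end{theorem}

\noindent\textbf{Remark.} For i.i.d.\ bidders this gives $\mathtt{DIC}_i\ge1-1/n$. The unsmoothed clearing price obeys the same bound, since its sensitivity is $p^*/n$ \citep{FL21}. Yet it has equilibria with constant loss (Theorem~\ref{thm:sep}). A metric close to $1$ therefore does not imply a guarantee like Corollary~\ref{cor}.

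\section{Lower Bounds}\label{sec:lb}

The parameter $\eps$ scales a perturbation of supply in aRCP, and a perturbation of prices or bids in the two earlier mechanisms. To compare them on equal terms, we now let each mechanism choose its parameters freely and ask what it guarantees against $\rev(p^*)$.

\subsection{Set-up}

All instances in this section have $n\ge4\lambda$ i.i.d.\ bidders with $S\le2\lambda$ on $[0,1]$. Then $q_i\le1/2$, and so $g\le G_i\le1$, where $g=16^{-\lambda}$. Constants depend only on $\lambda$.

\subsection{Revenue Loss in Stable Outcomes}

The rate in Corollary~\ref{cor} is optimal, even on regular instances.

\begin{theorem}[All Policies]\label{thm:lb}
For every $\lambda>0$ there is $c>0$ such that the following holds for all large $n$. For every policy, there are $n$ i.i.d.\ bidders and a stable profile $\beta$ of strictly increasing strategies, with $(6\lambda,2/\lambda)$-regular values and bids, such that
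\[
\E[\rev(r(\beta))]\le\rev(p^*)-c/\sqrt n .
\]
\end{theorem}

\begin{proof}
Let $t=\sqrt{g/(512\lambda n)}$, and take $n$ large enough that $t\le1/8$. Put $p_0=1/2$ and $p_1=1/2+t$. Define
\[
\psi(v)=v-\Big(t-\frac{|v-p_1|}2\Big)_+,\qquad
T_0(x)=\begin{cases}3/2-x,& x\le1/2,\\ (1-x)/x,& x\ge1/2,\end{cases}\qquad
T_1=T_0\circ\psi .
\]
The map $\psi$ is the identity outside $J=[p_1-2t,p_1+2t]$. It has slope $1/2$ and then $3/2$ on $J$, and it sends $p_1$ to $p_0$. In instance $k\in\{0,1\}$, let $q_i=\lambda T_k/n$. The truthful clearing price is then $p_k$. A bidder of instance~1 who plays $\psi$ has the bid distribution of a truthful bidder of instance~0.

Both $T_k$ have slopes in $[-6,-1/2]$. The densities of $v^{(1)}$ and $v^{(2)}$ are at most $|S'|$. This gives the stated regularity for all profiles used below.

For $x<p_k$ we have $T_k\ge1$ and $T_k'\ge-1$, so $(xT_k)'\ge1/4$. For $x>p_0$ we have $(xT_0)'=-1$. For $x>p_1$ we have $x\psi'\ge\psi$, so $(xT_1)'\le T_0(\psi)+\psi T_0'(\psi)=-1$. By Lemma~\ref{lem:rev}, in instance $k$,
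\begin{equation}\label{eq:kink}
\rev(p_k)-\rev(r)\ge\frac{\lambda g}4\,|r-p_k|\qquad\text{for all } r\in[0,1].
\end{equation}

In instance~1, let the bidders in a set $H$ play $\psi$ and the rest be truthful. Denote the resulting reserve by $r_H$. A member of $H$ forgoes stage-1 utility only if her value and some rival's value both lie in $J$, and she then forgoes at most $t$. Since $\PP(v_i\in J)\le16\lambda t/n$, her expected stage-1 cost is at most $\eta=256\lambda^2t^3/n$.

All bidders have the same stage-2 utility $V(r)=\int_r^1\pi_i$. Choose $H$ to maximize $\E[V(r_H)]-\eta|H|$. Comparing $H$ with $H\setminus\{i\}$ shows that a member who returns to truthful bidding loses at least $\eta$ in stage~2. The profile is therefore stable. Comparing $H$ with the set $[n]$ of all bidders gives
\[
\E[V(r_H)]\ge\E[V(r_{[n]})]-n\eta .
\]

Let $\ell$ be the larger of two expected losses: that of this profile, and that of truthful bidding in instance~0, which is also stable. The reserve in the latter is distributed as $r_{[n]}$. By \eqref{eq:kink}, both $\E|r_H-p_1|$ and $\E|r_{[n]}-p_0|$ are at most $4\ell/(\lambda g)$. The function $V$ is $\frac{3\lambda}{2n}$-Lipschitz, and $V(p_0)-V(p_1)\ge g\lambda t/n$. Hence
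\[
\frac{12\ell}{gn}\ \ge\ \frac{g\lambda t}n-256\lambda^2t^3\ =\ \frac{g\lambda t}{2n}.
\]
So $\ell\ge g^2\lambda t/24=\Omega(1/\sqrt n)$.
\end{proof}

For the earlier mechanisms the loss does not vanish at all. Recall that DP-RCP uses the reserve $(p^c_\lambda(\beta)+z)_+$ with $z\sim\mathtt{Lap}(0,1/\eps)$. For both mechanisms, $\eps=\infty$ denotes the unsmoothed clearing price.

\begin{theorem}[DP-RCP and sRCP]\label{thm:sep}
For every $\lambda>0$ there is $c>0$ such that the following holds for all large $n$ and all $\eps\in(0,\infty]$. For each of DP-RCP and sRCP, there are $n$ i.i.d.\ bidders for which the expected revenue is at most $\rev(p^*)-c$, either under truthful bidding or in a coarse correlated equilibrium without overbidding.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Large noise is costly even with truthful bids. With small noise, the bidders can open a gap in their bids just below $p^*$. Each of them is then pivotal for a constant change in the reserve, however small her share.

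\section{Conclusion}

We determined the worst-case revenue loss of sRCP, and showed that averaging clearing prices over the supply parameter improves it to $O(1/\eps)$. The averaged price also comes within $O(\sqrt\sigma)$ of the revenue of the truthful clearing price in every stable outcome. This rate is optimal among all policies, while the earlier mechanisms can lose a constant.

Some limits should be noted. Like \citet{FL21}, we count stage-2 revenue and assume that bid distributions are learned exactly. Our constants are not optimized and grow exponentially in $\lambda$. Theorem~\ref{thm:lb} concerns stable outcomes; we do not know the best rate when only exact equilibria are considered.

\appendix

\section{Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Bidder $i$'s realized utility is the length of the set of $x\ge r$ with $\max_{j\ne i}v_j\le x<v_i$. Its expectation is $\int_r^1\pi_i$. Revenue is the winner's value minus the bidders' utilities. The event $v^{(1)}=r$ is null for $r>0$ and contributes nothing for $r=0$. So
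\[
\rev(r)=\E\big[v^{(1)}\1\{v^{(1)}>r\}\big]-\int_r^1\pi .
\]
Both inequalities follow, because $0\le v^{(1)}\le1$. For i.i.d.\ bidders, the first term has derivative $rG_i(r)S'(r)$, and $\pi=G_iS$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:smooth}}\label{app:smooth}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Theorem~\ref{thm:srcp} gives the upper bound. For the lower bound, take i.i.d.\ uniform values. Then $D^{(1)}$ and $D^{(2)}$ are $n$-Lipschitz, and $\rev'(x)=nx^{n-1}(1-2x)$.

Fix $p\in(1/2,1)$ and $\theta\in(0,1)$, and let $\eps$ be large. Let the pooled bid measure be the sum of three parts:
\begin{itemize}
\item density $1/\mu$ on $[0,1]$;
\item mass $m_1=n-\lambda-p/\mu>0$, spread uniformly on $[p-1/\eps,p]$;
\item mass $\lambda-(1-p)/\mu>0$, spread uniformly on $[(1+p)/2,1]$.
\end{itemize}
Its total mass is $n$, and its clearing price is $p$. Its quantile function $\gamma$ is strictly increasing and $\mu$-Lipschitz. The strategies $\beta_i(v)=\gamma(nv)$, with $\gamma(0)=0$, generate it.

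Let $t=\theta\ln\eps/\eps$. The difference $\Psi(p+t)-\lambda$ is the mass of bids below $p$ that the noise lifts above $p+t$, less the mass of bids above $p$ that end up at or below $p+t$. Therefore
\[
\Psi(p+t)-\lambda\ \ge\ \frac{m_1}{2e}\,\eps^{-\theta}-\frac{\E(t-z)_+}\mu-\lambda\,\PP\Big(z\le t-\frac{1-p}2\Big).
\]
The last two terms are $O(\ln\eps/\eps)$, so the right side is positive for large $\eps$. Then $r^s_\lambda(\beta)\ge p+t$, and the loss is at least $np^{n-1}(2p-1)\,t$. Finally, let $p$ and $\theta$ tend to $1$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:avg}}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:dic}]
When bidder $i$ scales her bids by $\alpha$, the reserve is
\[
\int_0^\infty\phi\Big(q_i(x/\alpha)+\sum_{j\ne i}q_j(x)\Big)\,dx .
\]
For $\alpha$ near $1$, the integrand is uniformly Lipschitz in $\alpha$ and vanishes for $x>2$. The function $\phi$ is differentiable except at $\lambda-1/\eps$. On the set where $S=\lambda-1/\eps$ we have $D_i'=0$ almost everywhere, so the integrand has derivative zero there. By dominated convergence, the reserve has derivative $\zeta_i\ge0$ at $\alpha=1$. Lemma~\ref{lem:rev} then gives $U_i'(1)=-\zeta_i\pi_i(r)$.

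Since $\E[v_iG_i(v_i)]\ge r\pi_i(r)$, we have $1-\mathtt{DIC}_i\le\zeta_i/r$. Integrating by parts, with $\phi(S(1))=0$,
\[
\sum_i\zeta_i=-\int_0^1x\,(\phi\circ S)'(x)\,dx=\int_0^1\phi(S(x))\,dx=r.\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $q_i(x)=2\lambda(1-x)/n$, so that $p^*=1/2$. By Lemma~\ref{lem:rev},
\begin{equation}\label{eq:quad}
\rev(1/2)-\rev(x)\ge2\lambda g\,(x-1/2)^2\qquad\text{on }[0,1].
\end{equation}
Moreover, $\pi_i\le2\lambda/n$ everywhere, and $\pi_i\ge g\lambda/(2n)$ on $[0,3/4]$. Fix $w\in(0,1/8]$ with $w^2\le g/(512\lambda)$. The case $\eps=\infty$ is treated as DP-RCP with $z=0$.

\medskip\noindent\emph{Large noise.}
Consider DP-RCP with $\eps\le4$. Then $|z|\ge1/4$ with probability at least $1/e$, so truthful bidding has constant loss by \eqref{eq:quad}.

Consider sRCP with $\eps\le16\ln n/w$. Bids are nonnegative, so $\Psi(x)\ge ne^{-\eps x}/2$ for $x\ge0$. For large $n$, the reserve is therefore at least $w/32$, whatever the bids. Scale all values by $w/32$. The revenue is then zero, while the benchmark is at least $(w/32)\lambda g/2$ by \eqref{eq:quad}.

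\medskip\noindent\emph{Small noise.}
Now let $\eps>4$ for DP-RCP and $\eps>16\ln n/w$ for sRCP, and use the unscaled instance. For sRCP we have $\PP(|z|\ge w/4)\le n^{-4}$, so under every profile
\begin{equation}\label{eq:sandwich}
Y(x+w/4)-n^{-3}\le\Psi(x)\le Y(x-w/4)+n^{-3}.
\end{equation}
Let $x_k=1/2-w+kw/4$ and $J=[x_0,\,1/2+n^{-2}]$. A bidder \emph{pools} if she bids $x_0$ when her value is in $J$ and is truthful otherwise. If all pool, then $Y(x_0)=\lambda-2\lambda n^{-2}$ and the clearing price is $x_0$. By \eqref{eq:sandwich}, the sRCP reserve is at most $x_1$. The DP-RCP reserve is at most $x_0$ with probability at least $1/2$. In both cases the loss is a positive constant, by \eqref{eq:quad}.

Let all bidders pool with probability $\omega$, and let all be truthful otherwise. By \eqref{eq:quad}, no reserve has negative loss. So it suffices to find a constant $\omega>0$ for which this is a coarse correlated equilibrium. Both policies are monotone, so we need only consider deviations $\beta_i'$ without overbidding. Call $\beta_i'$ \emph{mild} if
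\[
\PP(\beta_i'(v_i)\le x_3<v_i)\le\lambda w/(4n).
\]

\medskip\noindent\emph{Deviations when the others pool.}
No deviation gains more than $2\E[v_i]=2\lambda/n$. After a mild deviation, for large $n$,
\[
Y(x_3)\ \ge\ \lambda-2\lambda n^{-2}+\frac{\lambda w}{2n}-\frac{\lambda w}{4n}\ >\ \lambda+n^{-3}.
\]
The clearing price then rises to at least $x_3$. By \eqref{eq:sandwich}, the sRCP reserve rises to at least $x_2$.

Under sRCP, the deviator thus loses at least $\frac w4\cdot\frac{g\lambda}{2n}$ in stage~2. Under DP-RCP, we have $|z|\le1/4$ with probability at least $1/2$, and then $[x_0+z,x_3+z]\subset[0,3/4]$. So she loses at least $\frac12\cdot\frac{3w}4\cdot\frac{g\lambda}{2n}$. In either case she loses at least $g\lambda w/(8n)$.

In stage~1, pooling falls short of truthful bidding only if her value and a rival's value both lie in $J$. As $|J|\le2w$, she gains at most $4\lambda^2|J|^3/n\le32\lambda^2w^3/n\le g\lambda w/(16n)$ there. In total, a mild deviation loses at least $g\lambda w/(16n)$.

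\medskip\noindent\emph{Deviations when the others are truthful.}
With or without a deviation, $S-2\lambda/n\le Y\le S$ on $[0,1]$. Hence the clearing price is $1/2+O(1/n)$. For sRCP, on $[1/4,3/4]$,
\[
|\Psi-S|\le2\lambda/n+2\lambda/\eps+n\,\PP(|z|>1/4)=o(1),
\]
so its reserve is $1/2+o(1)$. Any deviation therefore gains $o(1/n)$ in stage~2, uniformly over deviations and over $\eps$. It gains nothing in stage~1.

Suppose that $\beta_i'$ is not mild. Since $\PP(x_3<v_i<x_3+w/16)=\lambda w/(8n)$, with probability at least $\lambda w/(8n)$ she bids at most $x_3$ while her value is at least $x_3+w/16$. Independently, the highest rival value lies in $(x_3,x_3+w/32)$ with probability at least $\lambda gw/32$, because $G_i'\ge\lambda g$. When both occur, she forgoes at least $w/32$. So she loses at least $c'/n$ in stage~1, for a constant $c'>0$.

\medskip\noindent\emph{Choice of $\omega$.}
Take $\omega=\min\{1/2,\ c'/(8\lambda)\}$. A mild deviation gains at most $o(1/n)-\omega g\lambda w/(16n)$ in expectation. Any other deviation gains at most $o(1/n)-c'/(2n)+2\lambda\omega/n$. Both quantities are negative for large $n$.
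\end{proof}

\end{document}
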